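# Zielonka's Recursive Algorithm: almost weak, almost solitaire and almost dull games and sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gazda and Willemse proved that Zielonka's recursive algorithm solves weak parity games in polynomial time. They also proved that an optimised version, which decomposes every subgame into strongly connected components, does so for dull and nested solitaire games. We determine how far these guarantees extend to games close to these classes. We count *rounds*, that is, executions of the recursive step, on games with $n$ vertices.

Let $k$ be fixed and the number of priorities unrestricted. On games with at most $k$ priority-increasing edges, the worst case of the original algorithm is $(2+o(1))(n/(k+2))^{k+2}$ rounds. On games in which one player has a choice in at most $k$ vertices, the worst case of the optimised algorithm is $(1+o(1))\binom{n}{k+1}$ rounds.

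The guarantee for dull and nested solitaire games does not survive a single added edge. For every fixed number $d\ge2$ of priorities, one edge can force the optimised algorithm to perform $\Theta(n^{d-1})$ rounds, which is its worst case over all games. With unrestricted priorities, one edge can force $\Omega(1.272^n)$ rounds.

## 1 Introduction

In a parity game [8, 13, 15], two players move a token through a finite directed graph for ever. The vertices carry priorities, and the highest priority that keeps recurring decides the winner. Many model checking and synthesis problems reduce to computing who wins from which vertex.

The theory of these games has moved quickly. They can be solved in quasi-polynomial time [3, 12], and recent preprints give polynomial algorithms of very high degree, see [5] and the references therein. In experiments, however, Zielonka's exponential *recursive algorithm* [15] ranks among the best solvers [6, 10]. It is therefore worth knowing which features of a game make it fast.

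Gazda and Willemse [11] studied this question for three classes that arise in model checking. They showed that the algorithm is polynomial on *weak* games, but needs $\Omega(2^{n/3})$ calls on *dull* and on *solitaire* games with $n$ vertices. The *optimised* algorithm, which computes strongly connected components in every call, executes its recursive step at most $n$ times on all three classes.

These results say nothing about a game that misses a class by a few edges or vertices. We show that the three classes behave quite differently in this respect. Calling one execution of the recursive step a *round*, we prove the following, for fixed $k\ge0$ and $d\ge2$:

- in Section 4.1, that the worst case of the original algorithm on games with at most $k$ priority-increasing edges is $(2+o(1))(n/(k+2))^{k+2}$ rounds;
- in Section 4.2, that its worst case on games with $d$ priorities is $\Theta(n^{d-1})$ rounds, and that dull games attain it;
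- in Section 5, that the worst case of the optimised algorithm on games in which one player has at most $k$ choice vertices is $(1+o(1))\binom n{k+1}$ rounds;
- in Section 6, that adding one edge to a dull and nested solitaire game with $d$ priorities can make the optimised algorithm perform $\Theta(n^{d-1})$ rounds.

The first and third results place no bound on the number of priorities. Without such a bound, the last construction gives $\Omega(\varphi^{n/2})$ rounds, where $\varphi$ is the golden ratio. This exceeds the bound $\Omega(2^{n/3})$ stated for the optimised algorithm in [11]. It also repairs that bound: as we explain in Section 6, the family offered for it takes only $\Theta(\varphi^{n/3})$ rounds.

The first exponential lower bound for the algorithm is due to Friedmann [9]. After [11], Benerecetti, Dell'Erba and Mogavero [1] built games that also resist memoisation and dominion decomposition, and van Dijk [7] built games that defeat several attractor-based solvers at once. In these families the number of priorities grows with the game. We know of no published lower bound that matches the classical $O(n^{d-1})$ bound for every fixed $d$, and of no analysis of the algorithm in terms of the distance to a special class. Mnich, Röglin and Rösner [14] gave dedicated algorithms, running in time $n^{O(\sqrt k)}$, for games in which one player owns $k\ge1$ vertices.

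Our constructions reuse known gadgets. The odd loop with an exit through a high odd priority comes from the solitaire games of [11], and the ladder of two-cycles comes from [9, 11]. Repeating one priority along a chain is the idea behind the quadratic example for the classical Büchi algorithm [4]. Auxiliary vertices that keep subgames strongly connected are also used in [1].

**Outline.** Sections 2 and 3 introduce the games and the two algorithms. Section 4 analyses the original algorithm. Section 5 treats the cases in which the optimised algorithm stays polynomial, and Section 6 the case in which it does not. Section 7 concludes.

## 2 Parity Games

The players are *even*, written $\Diamond$, and *odd*, written $\Box$. The opponent of a player $p$ is $\bar p$.

**Definition 1.** A *parity game* is a tuple $G=(V,E,\mathcal P,(V_\Diamond,V_\Box))$. Here $(V,E)$ is a finite directed graph in which every vertex has a successor, $\mathcal P:V\to\mathbb N$ assigns priorities, and $(V_\Diamond,V_\Box)$ partitions the vertices by owner.

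The owner of the current vertex chooses the next one. A priority *favours* the player of its parity, and an infinite play is won by the player favoured by the highest priority that occurs infinitely often. From every vertex, exactly one player has a winning strategy [8]. A game that $p$ wins from all vertices is a *paradise* for $p$.

A *subgame* is a set $H\subseteq V$ in which every vertex has a successor. We identify it with the game it induces. A *dominion* of $p$ is a set of vertices from which $p$ can win while keeping the play inside the set. The *attractor* $\mathit{Attr}^H_p(U)$ is the least superset of $U$ in $H$ that contains every vertex of $p$ with some successor in it, and every vertex of $\bar p$ with all its $H$-successors in it. A strongly connected component (SCC) is *final* if no edge leaves it.

We use the following standard facts [15].

**Lemma 1.** Let $H$ be a parity game.

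1. The complement of an attractor is a subgame. Every dominion of $\bar p$ in $H\setminus\mathit{Attr}^H_p(U)$ is a dominion of $\bar p$ in $H$.
2. If $D$ is a dominion of $p$, then $p$ wins $\mathit{Attr}^H_p(D)$, and removing this attractor does not change the winner of any other vertex.
3. If no edge leaves a subgame $H'\subseteq H$, then its vertices have the same winners in $H'$ as in $H$.

**Almost special games.** An edge $v\to w$ is *ascending* if $\mathcal P(v)<\mathcal P(w)$. A *choice vertex* is a vertex with at least two successors. A simple cycle is *even* or *odd* according to its highest priority.

**Definition 2.** A game is *$k$-weak* if it has at most $k$ ascending edges. It is *$k$-solitaire* if one of the players owns at most $k$ choice vertices.

For $k=0$ these are the *weak* and *solitaire* games of [2, 11]. A game is *nested solitaire* if each SCC that contains a cycle induces a solitaire game.

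**Definition 3.** A game is *dull* if no even cycle meets an odd cycle. It is *almost dull* if deleting at most one edge leaves a dull parity game.

## 3 Zielonka's Recursive Algorithm

Both algorithms of [11] are built from the following step.

> **A round on a non-empty game $H$**
>
> 1. Let $\mu$ be the highest priority in $H$, the *top priority*. Let $p$ be the player it favours and $U$ the set of vertices that carry it.
> 2. Put $A=\mathit{Attr}^H_p(U)$ and $L=H\setminus A$.
> 3. Solve $L$ (the *first call*). Let $W$ be the set won by $\bar p$ in $L$.
> 4. If $W=\emptyset$, then $p$ wins all of $H$.
> 5. Otherwise put $B=\mathit{Attr}^H_{\bar p}(W)$ and $R=H\setminus B$, and solve $R$ (the *second call*). Player $p$ wins what she wins in $R$, and $\bar p$ wins the rest of $H$.

We keep these names throughout, and put $R=\emptyset$ when there is no second call. By Lemma 1, $W$ is a dominion of $\bar p$ in $H$, and the vertices of $R$ have the same winners in $R$ as in $H$.

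A call of the original algorithm, ZIELONKA, performs one round on its argument unless that is empty. A call of the optimised algorithm, ZIELONKA_SCC, repeats the following until no vertex remains. It picks a final SCC $H$ of the remaining game and performs a round on $H$. It then removes from the remaining game each player's attractor to the set that player won in $H$.

Our results hold for every order of picking components. Every final SCC of the argument receives a round, since it cannot be attracted to anything outside itself. A call on a strongly connected game is a single round on that game, together with the calls made by that round.

We count the rounds in the entire recursion. A run with $T$ rounds makes between $T+1$ and $2T+1$ calls and takes $O(T\cdot(|V|+|E|))$ time. The *worst case* on a class is the largest number of rounds on its games with at most $n$ vertices.

Two of our upper bounds follow from one counting argument. Put
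$$\beta_\rho(n)=\sum_{i=1}^{\rho}\binom ni .$$

**Lemma 2.** Fix one of the algorithms and a constant $c\ge1$. Suppose that every subgame $H$ of $G$ has an integer *rank* $\rho(H)\ge1$, monotone under inclusion, such that

- (a) in every round on a subgame of rank at least 2, one of $L$ and $R$ has smaller rank;
- (b) every call on a subgame $H$ of rank 1 takes at most $c|H|$ rounds.

Then a call on a subgame $H$ takes at most $c\,\beta_{\rho(H)}(|H|)$ rounds.

*Proof.* We use induction on $|H|$. The rounds performed directly by one call are on disjoint subgames. Since $\beta_\rho(n)$ is monotone in both arguments and superadditive in $n$, it suffices to treat a call that performs one round, on $H$ itself.

Rank 1 is covered by (b). For rank $\rho\ge2$ and $|H|=n$, both $L$ and $R$ have fewer than $n$ vertices. By (a) and Pascal's rule, the number of rounds is at most
$$1+c\beta_\rho(n-1)+c\beta_{\rho-1}(n-1)\le c\beta_\rho(n).\qquad\blacksquare$$

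The next bound is classical for the original algorithm. We prove it because we need it for both.

**Proposition 1.** Let $n\ge d\ge2$. On a game with at most $n$ vertices and at most $d$ priorities, either algorithm performs at most $2\beta_{d-1}(n)\le2\,(en/(d-1))^{d-1}$ rounds.

*Proof.* Give a subgame with $d'$ priorities the rank $\max(1,d'-1)$. Condition (a) holds because $L$ has fewer priorities than $H$.

If $H$ has at most two priorities, then $L$ is a paradise, so $W$ is $\emptyset$ or $L$. Thus $L$ and $R$ are disjoint proper subsets of $H$. By induction, a call on such a non-empty $H$ takes at most $2|H|-1$ rounds, which gives (b) with $c=2$. ∎

## 4 Solving Almost Special Games

This section concerns the original algorithm. It is already exponential on solitaire games [11], so we consider almost weak games, and dull games with a bounded number of priorities.

### 4.1 Almost Weak Games

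Fix a $k$-weak game $G$, and call the target of an ascending edge of $G$ a *peak*. The analysis of weak games in [11] rests on the fact that second calls are made on paradises. The next lemma shows that only peaks can spoil this.

**Lemma 3.** Consider a round on a subgame $H$ of $G$.

1. If there is a second call and $B\cap U$ contains no peak, then $R$ is a paradise for $p$.
2. If, in addition, $H$ is a paradise, then $R=\emptyset$.
3. If $H$ is a paradise and $U$ contains no peak, then $L$ is a paradise.

*Proof.* (1) We first show that $B\subseteq W\cup U$. Otherwise, let $v$ be the first vertex outside $W\cup U$ that is added to $B$. It has no edge to $B\cap U$, since that edge would be ascending. So $\bar p$ can force the play from $v$ into $W$ in one move. For $v\in L$ this implies $v\in W$. For $v\in A\setminus U$ it is impossible, because there $p$ can force the next vertex to lie in $A$.

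Hence $R$ consists of $L\setminus W$, $A\setminus U$ and $U\setminus B$. Let $p$ play her winning strategy for $L$ on the first set, her attractor strategy on the second, and any move within $R$ on the third. The attractor strategy stays in $R$, because it enters $U$ only at peaks. Every resulting play in $R$ either visits $U$ infinitely often or eventually stays in $L\setminus W$. In both cases $p$ wins.

(2) As $W\neq\emptyset$, the game $H$ is a paradise for $\bar p$, and therefore so is $R$. By (1), $R$ is empty.

(3) No edge enters $U$ from $H\setminus U$. So $A=U$ and no edge leaves $L$, and Lemma 1(3) applies. ∎

**Proposition 2.** For fixed $k$, ZIELONKA performs at most $2\left(\frac{n+1}{k+2}\right)^{k+2}+O(n^{k+1})$ rounds on a $k$-weak game with $n$ vertices.

*Proof.* Call a priority *marked* if a peak carries it. The $k'\le k$ marked priorities split the other priorities of $G$ into possibly empty intervals $I_0>I_1>\dots>I_{k'}$, the *gaps*.

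Every round is reached from the initial round by a path of first and second calls on non-empty games. Its *signature* consists of its own top priority and the multiset of top priorities at which this path takes a second call. A first call strictly lowers the top priority, and a second call does not raise it. Hence different rounds have different signatures.

A marked priority occurs at most $k+1$ times in the multiset. Indeed, by Lemma 3(1), a second call at that priority either removes a peak or produces a paradise for $p$. In the latter case there is no further second call at that priority.

Each gap contributes at most one element to the multiset. After a second call in a gap, the game is a paradise. By Lemma 3(3) and (2), it stays a paradise while the top priority is in that gap, and all second calls there are on the empty game.

Consequently, there are $O(n^{k+1})$ signatures whose multiset has at most $k$ unmarked elements. For any other signature, $k'=k$, every marked priority belongs to exactly one peak, and the path takes a second call in every gap. We claim that such a path takes no second call at a marked priority.

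Let $\pi$ be the marked priority between $I_{j-1}$ and $I_j$. After the second call in $I_{j-1}$, the game is a paradise. At the second call in $I_j$ it is not, by Lemma 3(2). Second calls preserve paradises. So, by Lemma 3(3), the path takes a first call at priority $\pi$ while the peak of priority $\pi$ is still present. A second call at $\pi$ would precede this first call, and would therefore be made from a paradise. By Lemma 3(2) it would remove that peak. This proves the claim.

Such a signature thus consists of one element of each gap and a top priority not exceeding the element chosen in $I_k$. With $g_j=|I_j|$, their number is at most
$$g_0\cdots g_{k-1}\frac{g_k(g_k+1)}2\le 2\,g_0\cdots g_{k-1}\left(\frac{g_k+1}2\right)^2\le2\left(\frac{n+1}{k+2}\right)^{k+2},$$
by the inequality of arithmetic and geometric means. ∎

The matching family $\mathcal A^{k,r}$ is given in Table 1. All its vertices belong to $\Diamond$. The sets $X_0,\dots,X_{k-1}$ have $r$ vertices each, and $X_k$ has $2r$. The vertices $o_j$ and those in the sets $X_j$ have distinct priorities greater than 1, decreasing in the order $X_0,o_1,X_1,\dots,o_k,X_k$.

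*Table 1: The family $\mathcal A$; $1\le j\le k$.*

| Vertex | Priority | Successors |
|---|---|---|
| $c$ | $0$ | $c$ |
| $w_0$ | $1$ | $w_0$ |
| $w_j$ | $1$ | $w_j,\ o_j$ |
| $o_j$ | odd | $c$ |
| $x\in X_0\cup\dots\cup X_k$ | even | $x$ |

**Proposition 3.** The game $\mathcal A^{k,r}$ is $k$-weak and has $(k+2)r+2k+2$ vertices. ZIELONKA performs at least $2r^{k+2}$ rounds on it.

*Proof.* The only ascending edges are $w_j\to o_j$. A round with top priority greater than 1 removes just the top vertex in its first call. If the top vertex lies in $X_j$, then $W=B$ consists of those $w_i$ with $i\le j$ that are still present.

Choose $x_j\in X_j$ for $0\le j\le k$, and choose $x'\in X_k$ with $\mathcal P(x')\le\mathcal P(x_k)$. Follow first calls, except in the first round with top vertex $x_j$, where we take the second call. This call exists because $w_j$ is still present. After the last of these second calls, we reach a round with top vertex $x'$. The $r^k\cdot r(2r+1)$ choices lead to different rounds. ∎

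**Theorem 1.** For every fixed $k\ge0$, the worst case of ZIELONKA on $k$-weak games is $(2+o(1))\left(\frac n{k+2}\right)^{k+2}$ rounds.

*Proof.* Combine Propositions 2 and 3, taking $r=\lfloor(n-2k-2)/(k+2)\rfloor$. ∎

### 4.2 Dull and Nested Solitaire Games

We next show that dull games attain the general bound of Proposition 1. Let $h,r\ge1$. The *level* of an index $1\le j\le hr$ is $\lambda(j)=\lceil j/r\rceil$. Let $p_j$ be the player favoured by $\lambda(j)$, and let $\epsilon_j\in\{0,1\}$ be the priority that favours $\bar p_j$. Table 2 defines the game $\mathcal D^{h,r}$.

*Table 2: The family $\mathcal D$; $1\le j\le hr$.*

| Vertex | Player | Priority | Successors |
|---|---|---|---|
| $t_j$ | $p_j$ | $\lambda(j)$ | $a_j$ |
| $a_j$ | $p_j$ | $\epsilon_j$ | $a_j$, and $t_{j+1}$ if $j<hr$ |

The graph is a directed path with self-loops, so the game is dull and nested solitaire. It has $2hr$ vertices and $h+1$ priorities.

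**Proposition 4.** ZIELONKA performs at least $r^h$ rounds on $\mathcal D^{h,r}$.

*Proof.* A *$j$-prefix* consists of the path $t_1,a_1,\dots,t_j,a_j$ and any set of vertices $a_\ell$ with $\ell>j$. The latter are isolated loops. Player $\bar p_j$ wins the whole path by always moving forward: the play then ends in a loop owned by $p_j$, whose priority favours $\bar p_j$.

Consider a round on a $j$-prefix, and put $i=\lambda(j)$ and $j'=(i-1)r$. Here $p=p_j$.

If $i\ge2$, then
$$A=\{t_\ell\mid j'<\ell\le j\}\cup\{a_\ell\mid j'<\ell<j\},$$
since $a_{j'}$ belongs to $\bar p$ and has a loop. So $L$ is a $j'$-prefix, and its path is won by $p$. If $i=1$, then $L$ consists of $a_j$ and the isolated loops of priority 0.

In both cases $W$ consists of $a_j$ and some isolated loops. If $j>j'+1$, then $B=W\cup\{t_j\}$, since $a_{j-1}$ belongs to $p$ and has a loop. Then $R$ is a $(j-1)$-prefix.

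Thus a call on an $ir$-prefix leads, through second calls, to $r$ rounds with top priority $i$. For $i\ge2$, each of them makes its first call on an $(i-1)r$-prefix. Induction on $i$ gives at least $r^i$ rounds. ∎

Taking $h=d-1$ and using Proposition 1, we obtain the following.

**Theorem 2.** Let $d\ge2$ and $n\ge2(d-1)$. On games with at most $d$ priorities that are both dull and nested solitaire, the worst case of ZIELONKA lies between $\lfloor n/(2(d-1))\rfloor^{d-1}$ and $2(en/(d-1))^{d-1}$ rounds. For fixed $d$ it is $\Theta(n^{d-1})$, as it is on all games with at most $d$ priorities.

## 5 Recursively Solving Almost Special Games in Polynomial Time

We turn to the optimised algorithm. On almost weak games, the decomposition removes $k$ from the exponent of $n$.

**Proposition 5.** ZIELONKA_SCC performs at most $2^{2k+1}n$ rounds on a $k$-weak game with $n$ vertices.

*Proof.* Consider rounds on $H_0\supset H_1\supset H_2\supset\cdots$, each performed directly by a call that the previous one makes. A game in this chain other than the last has at least two priorities. It is strongly connected, so its set $U$ contains a peak.

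We claim that $H_{i+2}$ has fewer peaks than $H_i$. This is clear if $H_{i+1}$ misses a peak of the set $U$ of $H_i$. Otherwise $H_{i+1}$ comes from the second call and has the same top priority as $H_i$. By Lemmas 3(1) and 1, it is a paradise for $p$. Its round therefore makes no second call, and $H_{i+2}$ misses $U$.

So a chain has at most $2k+1$ members. The games of the rounds at depth $i$ have total size at most $2^in$, and summing over $0\le i\le2k$ gives the bound. ∎

For almost solitaire games the exponent does depend on $k$. Fix a $k$-solitaire game $G$. By symmetry, we may assume that the set $Z$ of choice vertices of $\Box$ has at most $k$ elements.

A *free cycle* is an even cycle that avoids $Z$. Player $\Box$ cannot leave such a cycle. Conversely, following a winning play shows the following.

$(*)$ In any subgame, a non-empty dominion of $\Diamond$ meets $Z$ or contains a free cycle.

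For solitaire games, all second calls are empty [11]. The next lemma says what a non-empty second call costs.

**Lemma 4.** Consider a round on a strongly connected subgame $H$ of $G$ with $R\ne\emptyset$.

1. If $p=\Diamond$, then $W$ meets $Z$.
2. If $p=\Box$, then $R$ meets $Z$ and contains no free cycle.

*Proof.* (1) The set $W$ is a non-empty proper subset of $H$, so some edge leaves it. As $W$ is a dominion of $\Box$, the source of this edge belongs to $\Box$ and also has a successor in $W$. Hence it lies in $Z$.

(2) Some edge leads from $R$ to $B$. As $B$ is an attractor for $\Diamond$, the source of this edge belongs to $\Box$ and also has a successor in $R$. Hence it lies in $Z$.

A free cycle in $H$ avoids $U$, because $\mu$ is odd. Player $\Box$ cannot leave the cycle, so it also avoids $A$. It therefore lies in $W$ and is disjoint from $R$. ∎

**Proposition 6.** ZIELONKA_SCC performs at most $\sum_{i=1}^{k+1}\binom ni$ rounds on a $k$-solitaire game with $n$ vertices.

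*Proof.* Let $f(H)$ be 1 if $H$ contains a free cycle and 0 otherwise. We apply Lemma 2 with $c=1$ and
$$\rho(H)=\max\bigl(1,\ |Z\cap H|+f(H)\bigr)\le k+1.$$

For (a), we may assume $R\neq\emptyset$. If $W$ meets $Z$, then $|Z\cap R|<|Z\cap H|$. Otherwise $p=\Box$ by Lemma 4(1). Then $f(H)=1$ by $(*)$, and $f(R)=0$ by Lemma 4(2). In both cases $R$ has smaller rank.

For (b), it suffices by induction to show that $|L|+|R|<|H|$ in every round of rank 1. This is clear if $R=\emptyset$. Otherwise $H$ meets $Z$ by Lemma 4. So $H$ has exactly one vertex $z\in Z$ and no free cycle.

If $p=\Box$, then $z\in R$ by Lemma 4(2) and $z\in W$ by $(*)$, which is impossible. So $p=\Diamond$ and $z\in W$. The set $L\setminus W$ is a dominion of $\Diamond$ in $L$, so it is empty by $(*)$. Hence $L=W$ and $R\subseteq A$. If $R=A$, then the attractor strategy to $U$ wins all of $R$ for $\Diamond$, again contradicting $(*)$. Thus $R$ is a proper subset of $A$, as required. ∎

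For $k=0$ this is the bound of $n$ rounds from [11]. By superadditivity, the proposition also holds when each SCC is $k$-solitaire on its own.

To match the bound, we need a different round for almost every set of $k+1$ vertices. The scheme of Section 4.1 cannot achieve this, because it ties its $j$-th dominion to one fixed interval of priorities. Instead, the $j$-th dominion must appear soon after the $(j-1)$-th has been removed, *whenever* that happens, and must not be present at any choice point before.

The family $\mathcal S^{k,r}$ of Table 3, for $k\ge1$, does this in $r$ stages. In stage $i$, the removal of $o_i$ gives player $\Box$ a chance to win the cycle $z_j\leftrightarrow w_{i,j}$, for every $j$ at once. The vertex $y_{i,j}$ is present at that point exactly if $z_{j-1}$ is, and its attractor then deletes $w_{i,j}$. So only the cycle with the least surviving index remains.

Each set $X_i$ has $r$ vertices with distinct priorities. The vertices of $Y_i=\{y_{i,2},\dots,y_{i,k}\}$ share one priority. The priorities given as "odd" or "even" are greater than 1 and decrease in the order $o_1,Y_1,X_1,\dots,o_r,Y_r,X_r$.

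*Table 3: The family $\mathcal S$; $1\le i\le r$, $1\le j\le k$.*

| Vertex | Player | Priority | Successors |
|---|---|---|---|
| $c$ | $\Diamond$ | $0$ | $c,\ z_1,\dots,z_k$ |
| $z_j$ | $\Box$ | $0$ | $c,\ w_{1,j},\dots,w_{r,j}$, and all of $X_1\cup\dots\cup X_r$ if $j=k$ |
| $w_{i,j}$ | $\Diamond$ | $1$ | $z_j,\ o_i$, and $y_{i,j}$ if $j\ge2$ |
| $o_i$ | $\Diamond$ | odd | $c$ |
| $y_{i,j}$, $j\ge2$ | $\Diamond$ | even | $z_{j-1}$ |
| $x\in X_i$ | $\Diamond$ | even | $x,\ z_k$ |

The game has $r^2+2kr+k+1$ vertices, of which $\Box$ owns $k$. For $0\le i\le r$ and $1\le j\le k$, an *$(i,j)$-game* consists of:

- the vertices $c,z_j,\dots,z_k$;
- for every $i'>i$: the vertex $o_{i'}$, the set $X_{i'}$, all $w_{i',j'}$ with $j'\ge j$, and all $y_{i',j'}$ with $j'>j$;
- any set of vertices $w_{i',j}$ with $i'\le i$;
- any subset of $X_i$, where $X_0=\emptyset$.

It is *armed* if the third set is non-empty. The whole game $\mathcal S^{k,r}$ is a $(0,1)$-game. Every $(i,j)$-game is strongly connected, by the edges
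$$c\leftrightarrow z_{j'}\leftrightarrow w_{i',j'},\qquad z_k\leftrightarrow x,\qquad w_{i',k}\to o_{i'}\to c,\qquad w_{i',j'}\to y_{i',j'}\to z_{j'-1}.$$

**Lemma 5.** Consider a round of ZIELONKA_SCC on an $(i,j)$-game $H$.

1. If $H\cap X_i=\emptyset$ and $i<r$, then one or two successive first calls lead to an armed $(i+1,j)$-game that contains $X_{i+1}$.
2. If the top vertex is $x\in X_i$, then $L=H\setminus\{x\}$.
3. If, moreover, $H$ is armed, then there is a second call. For $j<k$, some final SCC of $R$ is an $(i,j+1)$-game. For $j=k$, every vertex of $X_{i+1}\cup\dots\cup X_r$ is a final SCC of $R$ on its own.

*Proof.* (1) The top vertex is $o_{i+1}$. Its predecessors belong to $\Diamond$ and have other successors, so the first call removes only $o_{i+1}$. The remaining game is strongly connected, by the edges listed above. For $j=k$ it is the required game.

For $j<k$, its top vertices are the $y_{i+1,j'}$ with $j'>j$. Player $\Diamond$ attracts the corresponding $w_{i+1,j'}$ and nothing else, since each $z_{j'}$ can move to $c$. The vertex $w_{i+1,j}$ remains and arms the resulting game.

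(2) The only other predecessor of $x$ is $z_k$, which can move to $c$.

(3) Put
$$D=\{z_j\}\cup\{w_{i',j}\in H\mid i'\le i\}\cup\{y_{i',j+1}\mid i'>i\},$$
omitting the last set if $j=k$. In $H$, every vertex of $D$ other than $z_j$ has $z_j$ as its only successor. Since $H$ is armed, $\Box$ wins $D$ by cycling between $z_j$ and some $w_{i',j}\in D$.

Player $\Diamond$ wins all other vertices, both in $H$ and in $L$. She uses the loops at $c$ and at the vertices of the sets $X_{i'}$, and moves from each $w_{i',j'}$ with $i'>i$ to $o_{i'}$. Every play that starts outside $D$ then ends in an even loop. Hence $W=B=D$.

For $j<k$, the game $R$ consists of an $(i,j+1)$-game and the vertices $w_{i',j}$ with $i'>i$, which have no predecessors in $R$. For $j=k$, the vertices of the sets $X_{i'}$ retain only their loops. ∎

**Proposition 7.** ZIELONKA_SCC performs at least $\binom r{k+1}r^{k+1}$ rounds on $\mathcal S^{k,r}$.

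*Proof.* Choose stages $i_1<\dots<i_{k+1}$ and vertices $x_j\in X_{i_j}$. Follow first calls, except in the first round with top vertex $x_j$, for $j=1,\dots,k$. By Lemma 5 and induction on $j$, that round is on an armed $(i_j,j)$-game, and we take its second call. For $j<k$ we continue with the round on the $(i_j,j+1)$-game. For $j=k$ we end with the round on $\{x_{k+1}\}$. Different choices give different paths in the recursion, and hence different rounds. ∎

**Theorem 3.** For every fixed $k\ge0$, the worst case of ZIELONKA_SCC on $k$-solitaire games is $(1+o(1))\binom n{k+1}$ rounds.

*Proof.* The upper bound is Proposition 6. For $k=0$ it is attained by $n$ isolated loops. For $k\ge1$, take $r=\lfloor\sqrt n\rfloor-k-1$. Then $\mathcal S^{k,r}$ has at most $n$ vertices, and Proposition 7 gives $(1-O(n^{-1/2}))\,n^{k+1}/(k+1)!$ rounds. ∎

## 6 A Tight Bound for Zielonka's Optimised Algorithm

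The previous section might suggest that almost dull games are also solved in polynomial time. We show that they are not. We modify $\mathcal D^{h,r}$ so that a single edge keeps all relevant subgames strongly connected.

Let $h,r\ge1$ and $s\ge0$, and let $\lambda(j)$, $p_j$ and $\epsilon_j$ be as in Section 4.2. Table 4 defines the game $\mathcal K^{h,r,s}$, in which $X_i=\{x_{i,1},\dots,x_{i,s}\}$.

*Table 4: The family $\mathcal K$; $1\le j\le hr$, $1\le i\le h$, $1\le\ell\le s$.*

| Vertex | Player | Priority | Successors |
|---|---|---|---|
| $z$ | $\Box$ | $0$ | $z,\ g_\Diamond$ |
| $g_\Diamond$ | $\Diamond$ | $0$ | $g_\Box$, all $b_j$ with $p_j=\Diamond$, all of $X_i$ for odd $i$ |
| $g_\Box$ | $\Box$ | $0$ | $t_1$, all $b_j$ with $p_j=\Box$, all of $X_i$ for even $i$ |
| $t_j$ | $p_j$ | $(2s+1)\lambda(j)$ | $a_j$ |
| $a_j$ | $p_j$ | $0$ | $b_j$, and $t_{j+1}$ if $j<hr$ |
| $b_j$ | $\bar p_j$ | $\epsilon_j$ | $a_j,\ z$ |
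| $x_{i,\ell}$ | $\Diamond$ | $(2s+1)i-2\ell$ | $z$ |

The game has $3hr+hs+3$ vertices and linearly many edges. For $s=0$ it has $h+1$ priorities. If the edge $z\to g_\Diamond$ is deleted, the only cycles left are the loop at $z$ and the two-cycles $a_j\leftrightarrow b_j$. These are disjoint, so the resulting game is dull and nested solitaire.

For $1\le j\le hr$, a *$j$-game* consists of:

- the vertices $z,g_\Diamond,g_\Box$, and all $t_\ell,a_\ell,b_\ell$ with $\ell\le j$;
- for each $\ell>j$, one of the sets $\emptyset$, $\{b_\ell\}$ and $\{a_\ell,b_\ell\}$;
- any set of $x$-vertices.

Its *spine* is the path $z,g_\Diamond,g_\Box,t_1,a_1,\dots,t_j,a_j$. A pair $\{a_\ell,b_\ell\}$ in it with $\ell>j$ is a *relic* of player $\bar p_\ell$. A relic is a dominion of its player, and it can be entered only from $g_{p_\ell}$.

**Lemma 6.** Every $j$-game is strongly connected, and the set won by $p_j$ is the union of the relics of $p_j$.

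*Proof.* Every vertex reaches $z$, and $z$ reaches every vertex through $g_\Diamond$ and $g_\Box$.

Let $q=\bar p_j$. Player $q$ follows the spine at her vertices on it; note that she does not own $a_j$. At her vertices $b_\ell$, she moves to $a_\ell$ whenever it is present. Consider a play that follows this strategy and starts outside the relics of $p_j$. It never enters such a relic, since that is possible only from $g_q$. If it reaches a relic of $q$, it stays there and $q$ wins.

Suppose that it reaches some $t_\ell$ or $a_\ell$ with $\ell\le j$. From then on, only $p_j$ leaves the spine, and $q$ returns at once. The play ends in a cycle $a_{\ell'}\leftrightarrow b_{\ell'}$ with $p_{\ell'}=p_j$, which $q$ wins.

In the remaining case, the play avoids all $t$- and $a$-vertices, so it visits $z$ infinitely often. After the first visit, it leaves the spine only at $g_{p_j}$. Each such excursion visits one vertex, whose priority favours $q$, and returns to $z$. If $q=\Diamond$, all recurring priorities are therefore even. If $q=\Box$, the loop at $z$ is not used, so there are infinitely many excursions, and all priorities between them are 0. In both cases $q$ wins. ∎

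By Lemma 6, a call of either algorithm on a $j$-game is a round on that game. We now describe these rounds.

**Lemma 7.** Consider a round on a $j$-game $H$, and put $i=\lambda(j)$ and $j'=(i-1)r$.

1. Suppose that $t_j\in U$ and $i\ge2$. Then $L$ is a $j'$-game with a relic of $p_{j'}$. If $j>j'+1$, then $R$ is a $(j-1)$-game. If $j=j'+1$ and $i\ge3$, then $R$ is a $(j'-r)$-game. All these games keep the $x$-vertices of $H$.
2. If $s=0$, $i=1$ and $j\ge2$, then $R$ is a $(j-1)$-game.
3. If the top vertex is $x\in X_{i'}$ with $i'>i$, then $L=H\setminus\{x\}$. If, moreover, $i'=i+1$ and $p_j$ has a relic, then $R$ is a $j$-game that keeps the $x$-vertices of $H$.

*Proof.* (1) Here $p=p_j$ and
$$A=\{t_\ell\mid j'<\ell\le j\}\cup\{a_\ell\mid j'<\ell<j\}.$$
Indeed, the other predecessors of this set belong to $\bar p$ and can avoid it: $a_{j'}$ moves to $b_{j'}$, and each $b_\ell$ moves to $z$. So $L$ is a $j'$-game in which $\{a_j,b_j\}$ is a relic of $\bar p=p_{j'}$. By Lemma 6, $W$ is the union of the relics of $\bar p$ in $L$.

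The predecessors of $W$ in $H\setminus W$ are $t_j$, which is attracted, and $g_p$, which can follow the spine. If $j>j'+1$, then $a_{j-1}$ belongs to $p$ and can move to $b_{j-1}$. Hence $B=W\cup\{t_j\}$.

If $j=j'+1$ and $i\ge3$, then $\bar p$ also attracts all $a_\ell$ and $t_\ell$ of level $i-1$. Nothing else is attracted, since $p$ can move from the $b_\ell$ of that level to $z$, and from $a_{j'-r}$ to $b_{j'-r}$.

(2) Here $p=\Box$, and $U$ consists of $t_1,\dots,t_j$ and all $b_\ell\in H$ with $p_\ell=\Diamond$. Player $\Box$ attracts $g_\Box$, then $g_\Diamond$, then $z$. She then attracts all other vertices except $\{a_j,b_j\}$ and the relics of $\Diamond$, which are dominions of $\Diamond$ with priority 0 only. So these exceptions form $L=W$, and $B=W\cup\{t_j\}$ as in (1).

(3) The only predecessor of $x$ is $g_{\bar p}$, which can follow the spine, so $A=\{x\}$. If $i'=i+1$, then $\bar p=p_j$, and $W$ is the union of the relics of $p_j$ by Lemma 6. Its only outside predecessor is $g_p$, which can also follow the spine. Hence $B=W$. ∎

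**Proposition 8.** Either algorithm performs at least $r^h$ rounds on $\mathcal K^{h,r,0}$, and $\Omega((2+\sqrt5)^h)$ rounds on $\mathcal K^{h,1,3}$.

*Proof.* Let $s=0$. By Lemma 7(1) and (2), a call on an $ir$-game leads, through second calls, to $r$ rounds with top priority $i$. For $i\ge2$, each of them makes its first call on an $(i-1)r$-game. The first claim follows by induction.

Now let $r=1$ and $s=3$. Let $T_i\ge1$ be the least number of rounds taken by a call on an $i$-game that contains $X_1\cup\dots\cup X_i$. Suppose $i\ge3$. By Lemma 7(3), first calls lead from any such game to one with no other $x$-vertices. Its top vertex is $t_i$.

By Lemma 7(1), the second call of this round takes at least $T_{i-2}$ rounds. The first call is on an $(i-1)$-game that contains $X_1\cup\dots\cup X_i$ and a relic of $p_{i-1}$. From there, three rounds linked by first calls remove the vertices of $X_i$. By Lemma 7(3), each of them makes a second call that takes at least $T_{i-1}$ rounds, and so does the first call of the last one. Therefore
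$$T_i\ge4T_{i-1}+T_{i-2},$$
and the dominant root of this recurrence is $2+\sqrt5$. ∎

**Theorem 4.** The following hold for both algorithms on almost dull games. They remain true if deleting the edge must also leave a nested solitaire game.

1. For $d\ge2$ and $n\ge3d$, the worst case on such games with at most $d$ priorities lies between $\lfloor(n-3)/(3(d-1))\rfloor^{d-1}$ and $2(en/(d-1))^{d-1}$ rounds. For fixed $d$ it is $\Theta(n^{d-1})$.
2. With unrestricted priorities, the worst case is $\Omega(\varphi^{n/2})$ rounds, where $\varphi=(1+\sqrt5)/2$.

*Proof.* For (1), combine Proposition 1 with Proposition 8 for $h=d-1$. For (2), note that $\mathcal K^{h,1,3}$ has $6h+3$ vertices and that $2+\sqrt5=\varphi^3$. ∎

**Remark.** Theorem 6 of [11] states that the optimised algorithm needs $\Omega(2^{n/3})$ time on the games $\mathcal M^i$ of Table 3 in that paper, where $n=3i$. That count is too high.

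We use the vertex names of [11] and ignore $v_1$, which has no predecessor. For $i\ge3$, the round on $\mathcal M^i$ has $A=\{v_i\}$. Its first call solves $\mathcal M^{i-1}$ and then the cycle $W=\{u_i,w_i\}$. The attractor of this cycle is $B=\{u_i,w_i,v_i,u_{i-1},v_{i-1}\}$, so the second call solves only $\mathcal M^{i-2}$ and then attracts $w_{i-1}$. The number of rounds thus satisfies $T_i=T_{i-1}+T_{i-2}+2$ and is $\Theta(\varphi^{n/3})$.

The worst-case bound claimed in [11] is nevertheless true. It follows from Theorem 4(2), since $\varphi^{1/2}>1.272>2^{1/3}$.

## 7 Conclusions

We have determined how the polynomial bounds of Gazda and Willemse degrade near their three classes. Table 5 collects the results.

*Table 5: Worst-case number of rounds, for fixed $k\ge0$ and $d\ge2$.*

| Class | ZIELONKA | ZIELONKA_SCC |
|---|---|---|
| $k$-weak | $(2+o(1))(n/(k+2))^{k+2}$ | $O(n)$ |
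| $k$-solitaire | exponential [11] | $(1+o(1))\binom n{k+1}$ |
| dull, $d$ priorities | $\Theta(n^{d-1})$ | at most $n$ [11] |
| almost dull, $d$ priorities | $\Theta(n^{d-1})$ | $\Theta(n^{d-1})$ |
| all games, $d$ priorities | $\Theta(n^{d-1})$ | $\Theta(n^{d-1})$ |

Each ascending edge raises the exponent of the original algorithm by exactly one. Each choice vertex of the second player does the same for the optimised algorithm. Dullness offers no such margin: one extra edge already yields the general worst case, up to a constant factor, for every fixed number of priorities.

Our counts concern the two algorithms as given in Section 3. Some implementations skip the second call when $B=W$ [6, 7]. The lower bounds in Theorems 2 and 4(1) use only second calls with $B\ne W$, so they apply to that variant too. The other lower bounds use calls with $B=W$, and we make no claim about the variant there. We also leave open the leading constant for fixed $d$, and the exact exponential growth rate of the optimised algorithm.

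## References

1. M. Benerecetti, D. Dell'Erba, F. Mogavero. Robust worst cases for parity games algorithms. *Information and Computation* 272, 104501, 2020.
2. D. Berwanger, E. Grädel. Fixed-point logics and solitaire games. *Theory of Computing Systems* 37, 2004.
3. C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. *STOC*, 2017.
4. K. Chatterjee, T. A. Henzinger, N. Piterman. Algorithms for Büchi games. *Games in Design and Verification*, 2006.
5. C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
6. T. van Dijk. Oink: an implementation and evaluation of modern parity game solvers. *TACAS*, 2018.
7. T. van Dijk. A parity game tale of two counters. *GandALF*, 2019. arXiv:1807.10210.
8. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.
9. O. Friedmann. Recursive algorithm for parity games requires exponential time. *RAIRO Theoretical Informatics and Applications* 45(4), 449–457, 2011.
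10. O. Friedmann, M. Lange. Solving parity games in practice. *ATVA*, 2009.
11. M. Gazda, T. A. C. Willemse. Zielonka's recursive algorithm: dull, weak and solitaire games and tighter bounds. *GandALF*, 2013. arXiv:1307.4465.
12. K. Lehtinen, P. Parys, S. Schewe, D. Wojtczak. A recursive approach to solving parity games in quasipolynomial time. *Logical Methods in Computer Science* 18(1), 2022.
13. R. McNaughton. Infinite games played on finite graphs. *Annals of Pure and Applied Logic* 65, 1993.
14. M. Mnich, H. Röglin, C. Rösner. New deterministic algorithms for solving parity games. arXiv:1512.03246, 2015.
15. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
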